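# The Query–Memory Tradeoff for Planted Clique in Sublinear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plant a clique of size $k$ in $G(n,\frac12)$ and write $q=\lfloor n/k\rfloor$. Two very different tests detect a large clique without reading the whole graph. The degree test of Mardia, Asi and Chandrasekher makes $\widetilde O(q^3)$ queries and keeps a single counter. The exhaustive search of Rácz and Schiffer makes only $\widetilde O(q^2)$ queries, but stores all the answers. Neither reads an entry twice. We consider two questions about algorithms with this read-once property.

1. *Is there anything between these two tests, trading some memory for fewer queries?*
2. *Can this be decided without a hardness conjecture?*

We show unconditionally that, at the level of exponents, there is nothing in between. For every constant $\delta>0$, an adaptive read-once algorithm with $q^{3-\delta}$ queries, $q^{2-\delta}$ bits of memory and unlimited computation can neither detect the clique nor name one of its vertices. For $k\ge C\sqrt{n\log n}$ both exponents are optimal, so this determines the entire tradeoff.

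## 1 Introduction

Mardia, Asi and Chandrasekher [MAC20] showed that a planted clique of size $k\ge C\sqrt{n\log n}$ can be detected in time $\widetilde O((n/k)^3)$. Information-theoretically, $\widetilde\Theta((n/k)^2)$ queries to the adjacency matrix are necessary and sufficient [RS20]. The difference has been read as a statistical-computational gap, because the query-optimal test ends with a quasipolynomial search.

The two tests also differ in how much they remember. The degree test forgets almost everything it sees, while the search forgets nothing. One might expect a smooth tradeoff. An algorithm with $(n/k)^{1.9}$ bits can store long pieces of many rows, compute codegrees, search common neighbourhoods, and choose its next query accordingly. This leads to two questions.

1. *How much memory is needed to save a polynomial factor over $(n/k)^3$ queries?*
2. *Can the answer be proved for adaptive algorithms, with no unproved assumption?*

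We answer both for algorithms that read each entry at most once.

### 1.1 Our Contribution

Throughout, $q=\lfloor n/k\rfloor$, $Q$ is the number of queries, and $S$ is the number of bits of memory.

**Algorithms:** The known tests are read-once and achieve $(Q,S)=(\widetilde O(q^3),O(\log q))$ and $(Q,S)=(\widetilde O(q^2),\widetilde O(q^2))$. We record this in Section 5 and claim no novelty for it.

**Impossibility Results:** Our main result, Theorem 1, says the following.

> A read-once algorithm that detects the clique needs $Q\ge q^{3-o(1)}$ or $S\ge q^{2-o(1)}$. So does one that names a single clique vertex.

Suppose $k\ge C\sqrt{n\log n}$, $Q=q^\alpha$ and $S=q^\beta$. Together with [MAC20, RS20], Theorem 1 completes the picture for detection.

| | $\alpha<2$ | $2<\alpha<3$ | $\alpha>3$ |
|---|---|---|---|
| $\beta>2$ | impossible [RS20] | possible [RS20] | possible |
| $0<\beta<2$ | impossible [RS20] | **impossible (Theorem 1)** | possible [MAC20] |

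Memory therefore saves no polynomial factor until it can essentially hold the whole sample of the exhaustive search. At $k=C\sqrt{n\log n}$, the query complexity is $n^{3/2+o(1)}$ with $O(\log n)$ bits and is still $n^{3/2+o(1)}$ with $n^{0.99}$ bits. With $\widetilde O(n)$ bits it drops to $n^{1+o(1)}$.

Theorem 1 also holds for small cliques. If $k\le n^{1/3-\epsilon}$, its query budget covers the whole graph. One pass then needs $q^{2-o(1)}$ bits, even if the algorithm chooses the order of the pass adaptively.

The read-once restriction is a real one, and removing it would be a major advance. Detection reduces to a clique problem on $m=\widetilde O(q^2)$ input bits. Without the restriction, Theorem 1 would say that branching programs of space $m^{1-\epsilon}$ need length $m^{3/2-o(1)}$ for this problem. The bounds we know of for explicit decision problems are barely superlinear [BSSV03].

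### 1.2 Open problems

1. Our proof uses the fact that, given the clique, the memory state is a Markov chain.

   > *Does Theorem 1 hold if every entry may be read twice?*

2. We determine the exponents but not the lower-order factors.

   > *Does memory $q^2/\mathrm{polylog}(q)$ force $q^3/\mathrm{polylog}(q)$ queries?*

## 2 Related work

The cubic lower bound of [MAC20] assumes the Planted Clique Conjecture. It applies to non-adaptive algorithms that query a rectangle. Mardia, Verchand and Wein [MVW24] proved the cubic bound for every non-adaptive query set, provided the answers are processed by a low-degree polynomial. They asked for lower bounds against adaptive algorithms and against other classes of tests. Theorem 1 is of both kinds. It is incomparable with these results, which do not restrict memory.

The closest memory lower bounds concern streams whose order the algorithm does not control. Rashtchian, Woodruff, Ye and Zhu [RWYZ21] obtain $\Omega(n^2/k^4)$ bits for adversarially ordered edges. Garg, Hastings, Pabbaraju and Sharan [GHPS26] treat a bipartite version that arrives row by row. In terms of the number $Q$ of entries seen, their one-pass bound is $\widetilde\Omega(q^4/Q)$, which decays to about $q$ as $Q$ approaches $q^3$. Our bound stays at $q^{2-o(1)}$ throughout. Both papers concern cliques below about $\sqrt n$, and both allow several passes, which we do not. Space-efficient recovery with unlimited re-reading is studied in [Mar20], and memory–query tradeoffs for correlation clustering with random queries in [GHP26].

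Our proof borrows several ideas.

- Cutting off a Fourier expansion at the moment a monomial becomes too large is the decomposition of Forbes and Kelley [FK18], extended to adaptive orders in [CLTW23].
- Tracking the Fourier coefficients of a memory state is familiar from streaming lower bounds such as [KK19].
- Our heavy set is a vertex-wise relative of presampling [Unr07] and density-restoring partitions [GPW17].
- Discarding vertices of large query degree is a step in [MVW24]. We carry it out in small space by sample-and-hold [EV02].

## 3 Our techniques

Given the clique $K$, the likelihood ratio of the $\pm1$ adjacency matrix is $\prod_{e\subset K}(1+X_e)$. We would like to replace it by its low-degree part. The memory state is a Markov chain, so errors made at different times simply add. It would thus suffice to show that a state barely correlates with the terms of some large constant degree.

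This is false once the memory is much larger than $q$ bits. The state can then hold a piece of a clique vertex's row that contains polynomially many clique edges. Given $K$, the likelihood ratio of such a state is exponentially large, and no low-degree polynomial approximates it. Reaching $q^2$ bits requires dealing with these stars, which we do in three steps.

> **Heavy vertices (Lemma 6.3).** At each time there is a set of $o(q)$ vertices outside which the state knows only $o(q)$ bits about any few rows. This remains true after conditioning on most of the other entries.

We keep the factors of the likelihood ratio at heavy vertices exactly, and truncate only the rest. Few heavy vertices lie in $K$. Their exact factors merely tilt the law of $K$ to another product measure.

> **Light vertices (Lemma 6.4).** On the remaining vertices, the correlation of the state with a signed subgraph count decays polynomially with each vertex of the subgraph.

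The three ratios behind this lemma are $S/q^2$, the information per row divided by $q$, and $Q/q^3$. This is where both exponents of Theorem 1 come from.

> **Changing the heavy set (Lemma 6.5).** The heavy set may change arbitrarily between steps. Enlarging it changes the approximation only by top-degree terms, which are tiny.

The argument runs on fewer than $q^2$ vertices. Section 6.5 reduces the original problem to this setting by hashing.

## 4 Notation and Technical Definitions

Asymptotics are as $q\to\infty$, uniformly in $n$, $k$ and the algorithm. Implicit constants may depend on the fixed parameters $\delta,\gamma,r$. We write $x\lesssim y$ for $x\le y(\log q)^{O(1)}$. A quantity is *negligible* if it is $q^{-\omega(1)}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with negligible probability.

Edges and non-edges are encoded by $+1$ and $-1$. The null distribution is $G(n,\frac12)$. The planted distribution adds a clique on a uniformly random $k$-set. The *advantage* of a test is the absolute difference between its acceptance probabilities under the two.

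### 4.1 Model of Computation

**Definition 4.1 (Read-once algorithm).** A deterministic $(Q,S)$-algorithm is a branching program with layers $0,\dots,Q$, each containing at most $2^S$ states. A non-final state either idles or queries one entry and moves according to the answer. Final states carry the output. No path queries the same unordered pair twice. A randomized algorithm is a distribution over such programs.

Computation, random bits and the clock are all free. Most of the proof concerns the following auxiliary game.

**Definition 4.2 (Sampler).** Fix $0<\gamma\le\frac14$. Let $V$ be an ordered set made of $\kappa\le q^{1-\gamma}$ *blocks* of size $q$, and put $N=|V|\le q^{2-\gamma}$. A *pair* consists of two vertices from different blocks. The random set $K$ contains one uniform vertex from each block, independently.

A *sampler* is a deterministic layered program of length $Q\le q^{3-3\gamma}$ with at most $\exp(S_0)$ states per layer, where $S_0=2q^{2-3\gamma}$. Each state $m$ has a *focus* $\mathrm{foc}(m)\subset V$ of size at most two. A state either moves deterministically or, if its focus is a pair, *samples* that pair and moves according to the sign it receives.

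Under $\mathbb P_0$ every sample is a fresh uniform sign. Under $\mathbb P_K$ the same holds, except that pairs inside $K$ always return $+1$. Let $\mathbb P_1$ be the joint law of $K$ and a run under $\mathbb P_K$. Let $M_t$ be the state at time $t$. Let $\varepsilon_r$ be the $\mathbb P_0$-probability that some pair is sampled more than $r$ times.

## 5 Algorithms

**Proposition 5.1 ([MAC20, RS20]).** There is a constant $C$ such that read-once algorithms achieve advantage $1-o(1)$

(a) with $Q=O(q^3\log^2q)$ and $S=O(\log q)$, if $k\ge C\sqrt{n\log n}$;

(b) with $Q,S=O(q^2\log^2q)$, if $k\ge C\log n$.

*Proof.* (a) Fix $\lceil q\ln q\rceil$ row vertices and $\ell=\lceil256q^2\ln q\rceil$ other column vertices. Sum the rows one at a time, and accept if some sum exceeds $\ell/8q$.

With probability $1-o(1)$, a planted clique contains a row vertex and at least $\ell/4q$ column vertices. By Lemma 7.1, with probability $1-o(1)$ the unplanted entries contribute less than $\ell/8q$ in absolute value to every row. The test is then correct.

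(b) Store the subgraph on $\lceil40q\log_2q\rceil$ fixed vertices, and accept if it has a clique of size $10\log_2q$. With probability $1-o(1)$ a planted clique supplies one. Under the null, the expected number of such cliques is $o(1)$. ∎

## 6 Impossibility results

**Theorem 1.** Fix $0<\delta\le\frac34$. Every randomized read-once algorithm with $Q\le q^{3-\delta}$ and $S\le q^{2-\delta}$ has advantage $\lesssim q^{-\delta/3}$. If instead it outputs a vertex, that vertex lies in the planted clique with probability $\lesssim q^{-\delta/3}$.

We deduce this from a statement about samplers. Set
$$J=\lceil400/\gamma^2\rceil,\qquad h=\lceil q^{1-\gamma}\rceil,\qquad a=h\ln^2q .$$
The set $V$ has $q^{O(h)}$ subsets of size at most $2h$, and $q^{O(h)}\exp(-a)$ is negligible.

**Proposition 6.1.** Fix $r\ge1$ and put $\eta=q^{-5}+q^{4J+4}\sqrt{\varepsilon_r}$. For every sampler, time $t$ and set $\mathcal A$ of states,

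(a) $|\mathbb P_1(M_t\in\mathcal A)-\mathbb P_0(M_t\in\mathcal A)|\lesssim q^{-\gamma}+\eta$;

(b) $\mathbb P_1(M_t\in\mathcal A,\ \mathrm{foc}(M_t)\cap K\ne\emptyset)\le O(1/q)\,\mathbb P_0(M_t\in\mathcal A)+\eta$.

### 6.1 An approximate likelihood ratio

Let $X=(X_{e,i})$ consist of independent uniform signs, indexed by pairs $e$ and $i\in[r]$. Run the sampler by answering the $i$-th sample of $e$ with $X_{e,i}$. The run *dies* if it asks for an $(r+1)$-th sample, which has probability $\varepsilon_r$. Until then it follows $\mathbb P_0$.

In Sections 6.1–6.4, unsubscripted probabilities and expectations refer to $X$, and $M_t=M_t(X)$. Assertions about $M_t$ concern runs that are alive at time $t$. We write $X_F$ for the restriction of $X$ to a set $F$ of pairs.

Put
$$\Lambda_e=\prod_{i\le r}(1+X_{e,i}),\qquad Z_e=\Lambda_e-1=\sum_{\emptyset\ne I\subset[r]}X_{e,I},\qquad X_{e,I}=\prod_{i\in I}X_{e,i}.$$
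Let $s_j^F(K)$ be the $j$-th elementary symmetric polynomial in the variables $Z_e$ with $e\subset K$ and $e\notin F$. For $H\subset V$, let $\partial H$ be the set of pairs meeting $H$. Define
$$L^F(K)=\prod_{e\subset K,\ e\in F}\Lambda_e\cdot\sum_{j=0}^Js_j^F(K),\qquad L_H(K)=\mathbf 1[|K\cap H|\le J]\,L^{\partial H}(K).$$
If $e\in F$ and $e\subset K$, then $s_j^{F\setminus e}=s_j^F+Z_es_{j-1}^F$. Hence, for every $e\in F$,
$$L^F-L^{F\setminus e}=\mathbf 1[e\subset K]\;Z_e\;s_J^F\prod_{e'\subset K,\ e'\in F\setminus e}\Lambda_{e'}.\tag{6.1}$$

We next absorb the exact factors into the law of $K$. A *frame* $(H',P,e)$ consists of:

- a set $H'\subset V$ with $|H'|\le2h$;
- a set $P\subset H'$ of at most $J$ vertices from distinct blocks;
- optionally, an ordered pair $e=vv'$ disjoint from $H'$.

If $e$ is present, let $D_0$ be the set of pairs $vu$ with $u<v'$. Otherwise the frame is *plain*, and both $D_0$ and $\{e\}$ are read as empty. Put
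$$F=\partial H'\cup D_0\cup\{e\},\qquad D=\partial P\cup D_0\cup\{e\}.$$
Call a block *open* if it misses $P$. For $u$ in an open block, let $\lambda_u=\prod_{u'\in P}\Lambda_{u'u}$, multiplied by $\Lambda_{vu}$ if $vu\in D_0$. The $\lambda_u$ are independent, bounded by $O(1)$, have mean one, and are determined by $X_D$. Let
$$\rho(K)=\mathbf 1[K\cap H'=P]\prod_{e'\subset P}\Lambda_{e'}\prod_{u\in K\setminus P}\lambda_u,\qquad z=\mathbb E_K\,\rho(K).$$
If the frame is plain or $e\subset K$, then
$$\rho(K)=\mathbf 1[K\cap H'=P]\prod_{e'\subset K,\ e'\in F\setminus e}\Lambda_{e'}.\tag{6.2}$$
Applying $1+x\le\exp(x)$ in each open block gives
$$z\le O(q^{-|P|})\exp(Y),\qquad Y=\frac1q\sum_u(\lambda_u-1).\tag{6.3}$$

A frame is *regular* if $Y\le1$ and the $\lambda_u$ sum to at least $q/2$ in every open block. This depends only on $P$, $e$ and $X_D$.

Let $A$ be the set of vertices in open blocks that lie outside $H'$. For a regular frame and any function $g$,
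$$\mathbb E_K[\rho g]=z\,\mathbb E_\pi[g].$$
Here $\pi$ is the product measure that includes $P$ and picks $u\in A$ from each open block with probability $\pi_u$ proportional to $\lambda_u$. Since $h=o(q)$, regular frames satisfy
$$z=O(q^{-|P|}),\qquad \pi_u\le p,\tag{6.4}$$
for a deterministic $p=O(1/q)$.

**Lemma 6.2.** W.o.p. all frames are regular. Moreover, for every event $\mathcal B$ and every random set $H=H(X)$ of size at most $2h$,
$$\mathbb E\big[\mathbf 1_{\mathcal B}\,\mathbb E_K|L_H|\big]\le q^{4J}\sqrt{\mathbb P(\mathcal B)}.$$

*Proof.* There are $q^{O(1)}$ choices of $(P,e)$, and $N/q^2\le q^{-\gamma}$. Lemma 7.1 gives the first claim, and also $\mathbb E\exp(2Y)=O(1)$.

For the second claim, $|\sum_js_j^F|=O(\kappa^{2J})$. By (6.2) and (6.3), $\mathbb E_K|L_H|$ is at most $O(\kappa^{2J})$ times the sum of $\exp(Y)$ over all $O(N^J)$ possible sets $P\subset V$. Apply Cauchy–Schwarz. ∎

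### 6.2 The heavy set

Name the blocks by distinct binary strings of length $\lceil\log_2q\rceil$. A *class* is the union of the blocks whose names have prescribed values in at most $2J$ prescribed positions. A *type* is the set of pairs joining two disjoint classes. There are $T\lesssim1$ types.

For a type $\tau$, let $F_\tau(H)$ consist of $\partial H$ and all pairs outside $\tau$. Put $\sigma=(J+2)h+(T+1)a\lesssim h$.

Call an event *$H$-unlikely* if there are a type $\tau$ and a set $U$ with $|U|\le J+2$ such that:

- the event is determined by $X_{F_\tau(H\cup U)}$; and
- its conditional probability given $X_{F_\tau(H)}$ is always at most $\exp(-\sigma)$.

**Lemma 6.3.** Fix $t$. There are sets $H(m,X)\supset\mathrm{foc}(m)$ of size at most $h$, not depending on $X_{\mathrm{foc}(m)}$, with the following property. Write $H_t=H(M_t,X)$. For every state $m$ and every set $H$ of size at most $h$, fix a list $\mathcal E(m,H)$ of $q^{O(h)}$ events that are $H$-unlikely. Then w.o.p. no event in $\mathcal E(M_t,H_t)$ occurs.

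*Proof.* Let $w_m(X)$ be the average of $\mathbf 1[M_t=m]$ over $X_{\mathrm{foc}(m)}$, with no averaging if the focus is not a pair. Let $\nu$ give mass $w_m(X)\mathbb P(X)$ to $(m,X)$. Its total mass is at most one. Since $\mathbf 1[M_t=m]\le2^rw_m$, it suffices to bound failures under $\nu$.

Write $w_m^F=\mathbb E[w_m\mid X_F]\in[0,1]$. Let $H(m,X)$ maximize
$$\Psi(H)=\sum_\tau\ln w_m^{F_\tau(H)}-h|H|$$
over sets $H\supset\mathrm{foc}(m)$ of size at most $h$, breaking ties in a fixed order. This choice does not depend on $X_{\mathrm{foc}(m)}$.

**Step 1.** For $F\subset F'$,
$$\nu\big(w_m^{F'}<\exp(-a)w_m^F\big)=\sum_m\mathbb E\big[w_m^{F'}\,\mathbf 1[w_m^{F'}<\exp(-a)w_m^F]\big]\le\exp(-a).$$
Similarly, $\nu(w_m^F<\exp(-S_0-a))\le\exp(-a)$. Take a union bound over all types and all sets $H\subset H'$ of size at most $h$. Outside a set of negligible $\nu$-measure,
$$w_m^{F_\tau(H')}\ge\exp(-a)\,w_m^{F_\tau(H)},\qquad w_m^{F_\tau(H)}\ge\exp(-S_0-a).\tag{6.5}$$

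**Step 2.** Assume (6.5) and let $H=H(m,X)$. Comparing $\Psi(H)$ with $\Psi(\mathrm{foc}(m))$ gives
$$|H|\le T(S_0+a)/h+2\lesssim q^{1-2\gamma}.$$
So $H\cup U$ is also a candidate whenever $|U|\le J+2$, and $\Psi(H\cup U)\le\Psi(H)$. By (6.5), adding $U$ lowers no logarithm in $\Psi$ by more than $a$. Hence, for every $\tau$,
$$w_m^{F_\tau(H\cup U)}\le\exp(\sigma-a)\,w_m^{F_\tau(H)}.\tag{6.6}$$

**Step 3.** Now fix a set $H$ and a position in the lists. Let $E_m$ be the event at that position of $\mathcal E(m,H)$, with its own $\tau$ and $U$. Both $E_m$ and (6.6) are determined by $X_{F_\tau(H\cup U)}$. The $\nu$-measure of their intersection is therefore
$$\sum_m\mathbb E\big[w_m^{F_\tau(H\cup U)}\mathbf 1_{E_m}\mathbf 1_{(6.6)}\big]\le\exp(\sigma-a)\sum_m\mathbb E\big[w_m^{F_\tau(H)}\mathbf 1_{E_m}\big]\le\exp(-a).$$
A union bound over $H$ and the position finishes the proof. ∎

### 6.3 Subgraph counts on the light vertices

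**Lemma 6.4.** Fix $t$. For each state $m$, fix a list $\Phi_m$ of $q^{O(h)}$ real functions of $K$. W.o.p., for every frame with $H'\supset H_t$, every $\varphi\in\Phi_{M_t}$ and every $1\le j\le J$,
$$\big|\mathbb E_\pi[\varphi\,s_j^F]\big|\lesssim q^{-\gamma\max(1,\sqrt{j/2})}\,\big(\mathbb E_\pi\varphi^2\big)^{1/2}.$$

*Proof.* By Lemma 6.2 we may assume that all frames are regular. Every failure event below is understood to include the regularity of its frame.

**Step 1: expansion into shapes.** A *shape* is a graph $\Gamma$ on $[b]$ without isolated vertices, with each edge $il$ labelled by a nonempty set $I_{il}\subset[r]$. A shape with $j$ edges has $\max(2,\sqrt{2j})\le b\le2J$.

Put $\xi_u=\mathbf 1[u\in K]$. Let $x_{il}(u,u')$ equal $X_{uu',I_{il}}$ if $uu'\notin D$, and $0$ otherwise. On the support of $\pi$, $s_j^F$ is the sum over the $O(1)$ shapes with $j$ edges of
$$\frac1{b!}\sum_{y\in A^b}\mathbf 1[y_1,\dots,y_b\text{ lie in distinct blocks}]\prod_i\xi_{y_i}\prod_{il\in\Gamma}x_{il}(y_i,y_l).$$

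For binary strings $\mathbf s,\mathbf s'$, considering the first position where they differ gives
$$\mathbf 1[\mathbf s\ne\mathbf s']=\sum_\ell\sum_{\beta\in\{0,1\}}\mathbf 1[\mathbf s_\ell=\beta]\,\mathbf 1[\mathbf s'_\ell=1-\beta]\ \mathbb E_{\mathbf u}\big[(-1)^{\langle\mathbf u,\mathbf s_{<\ell}\rangle}(-1)^{\langle\mathbf u,\mathbf s'_{<\ell}\rangle}\big],$$
where $\mathbf u$ is a uniform string. Apply this to the block names of every two labels and multiply.

The distinctness indicator becomes a sum of $\lesssim1$ averages of products $\prod_i\omega_i(y_i)$. In each nonzero product, $|\omega_i|\le1$, the function $\omega_i$ vanishes outside a class $V_i$, and $V_1,\dots,V_b$ are disjoint. Only $q^{O(1)}$ products occur. Fix one, and from now on let $y_i$ range over $A\cap V_i$. *Different edges of $\Gamma$ now use disjoint types.*

Write $\xi_u=\pi_u+(\xi_u-\pi_u)$ and expand. Let $W\subset[b]$ be the set of indices that take the second summand. The resulting contribution to $\mathbb E_\pi[\varphi s_j^F]$ is
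$$f=\sum_yc(y_W)\prod_{i\notin W}\omega_i(y_i)\pi_{y_i}\prod_{il\in\Gamma}x_{il}(y_i,y_l),$$
where
$$c(y_W)=\mathbb E_\pi\Big[\varphi\prod_{i\in W}\omega_i(y_i)(\xi_{y_i}-\pi_{y_i})\Big].$$
The classes are independent under $\pi$, and the covariance matrix of $\xi$ has operator norm at most $p$. By duality, $\|c\|_2^2\le p^{|W|}\,\mathbb E_\pi\varphi^2$. It therefore suffices to prove
$$f^2\lesssim q^{|W|-\gamma b}\|c\|_2^2.\tag{6.7}$$
For a fixed frame and a fixed $\varphi$, both $\pi$ and $c$ depend on $X$ only through $X_D$.

**Step 2: five estimates.** For $R\subset[b]$ and labels $y_R$, define
$$f(y_R)=\sum_{(y_i)_{i\notin R}}c(y_W)\prod_{i\notin R\cup W}\omega_i(y_i)\pi_{y_i}\prod_{il\in\Gamma,\ il\not\subset R}x_{il}(y_i,y_l).$$
Put $p_i=1$ for $i\in W$ and $p_i=p$ otherwise. We claim that w.o.p. the following hold for all frames and functions in the lemma, and for all choices of $\Gamma,\omega,W,R$ and labels.

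**(E1)** If $il\in\Gamma$ and $i,l\notin R$, then
$$f(y_R)^2\lesssim S_0\,p_i^2p_l^2\sum_{y_i,y_l}f(y_R,y_i,y_l)^2.$$

**(E2)** If $il\in\Gamma$ and $i,l\notin R$, then
$$\sum_{y_i}f(y_R,y_i)^2\lesssim q^{2-\gamma}p_l^2\,\max_{y_i}\sum_{y_l}f(y_R,y_i,y_l)^2.$$

**(E3)** If $il\in\Gamma$, $i\in R$ and $l\notin R$, then
$$f(y_R)^2\lesssim h\,p_l^2\sum_{y_l}f(y_R,y_l)^2.$$

**(E4)** If $B\subset[b]\setminus W$, then for all labels outside $B$,
$$\Big|\sum_{y_B}\prod_{i\in B}\omega_i(y_i)\pi_{y_i}\prod_{il\in\Gamma\text{ meeting }B}x_{il}(y_i,y_l)\Big|\lesssim q^{-\gamma|B|/2}.$$

**(E5)** If $C$ is a component of $\Gamma$ disjoint from $R$ and $C\cap W=\{i\}$, then
$$f(y_R)^2\lesssim q^{1-\gamma|C|}\sum_{y_i}f(y_R,y_C)^2.$$
Here $f(y_R,y_C)$ depends on $y_C$ only through $y_i$.

For each state $m$ there are $q^{O(h)}$ choices of the data. When an edge $il$ is specified, let $\tau$ be the type joining $V_i$ and $V_l$, and let $\mathcal F$ be the restriction of $X$ to the complement of $\tau\setminus D$. The numbers $f(y_R,y_i,y_l)$ are determined by $\mathcal F$. The nonzero $x_{il}(y_i,y_l)$ are independent uniform signs given $\mathcal F$.

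*Proof of (E1) and (E2).* Given $\mathcal F$, $f(y_R)$ is a linear form in these signs. Its coefficients are bounded by $p_ip_l|f(y_R,y_i,y_l)|$. Likewise, the $f(y_R,y_i)$ are at most $N$ linear forms in disjoint sets of signs, with coefficients bounded by $p_l|f(y_R,y_i,y_l)|$.

Apply Lemma 7.1 with $x=S_0+a$, and note that $a\lesssim S_0$ and $N+S_0\lesssim q^{2-\gamma}$. The failure probability permits a union bound over all states and all data.

*Proof of (E3).* Fix $m$, a set $H$, and data whose frame has $H'\supset H$. Given $\mathcal F$, $f(y_R)$ is a linear form in the signs $x_{il}(y_i,\cdot)$ of the single row $y_i$. Its coefficients are bounded by $p_l|f(y_R,y_l)|$. These signs belong to pairs of $\tau$ that avoid $H$, because all labels lie in $A$.

By Lemma 7.1 with $x=\sigma+1$, the failure event has probability at most $\exp(-\sigma)$ given all other pairs. The same bound therefore holds given $X_{F_\tau(H)}$. The event is determined by $X_{F_\tau(H\cup U)}$, where $U=P\cup\{v,y_i\}$ and $v$ is omitted for plain frames. So it is $H$-unlikely, and Lemma 6.3 applies.

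*Proof of (E4).* Let $\pi^0_u$ be proportional to $\lambda_u$ on each whole open block, and extend $\pi$ by zero on $H'$. Then
$$\|\pi^0\|_2=O(q^{-\gamma/2}),\qquad\|\pi-\pi^0\|_1=O(h/q)=O(q^{-\gamma}).$$
Let the labels range over the open blocks of their classes, and expand $\pi=\pi^0+(\pi-\pi^0)$ in each index of $B$. The triangle inequality handles the indices that take $\pi-\pi^0$. It remains to prove (E4) with $\pi^0$ in place of $\pi$, for every subset of $B$.

There are only $q^{O(1)}$ such sums, since they involve none of $H'$, $m$ and $\varphi$. Given $X_D$, each is a polynomial in $X$ of degree at most $rJ$. Distinct labellings give distinct monomials, because the classes are disjoint and $\Gamma$ has no isolated vertex. A sum over $b'$ indices thus has $L^2$ norm at most $\|\pi^0\|_2^{b'}$. Apply Lemma 7.2 with $x=(\ln q)^{rJ}$.

*Proof of (E5).* Choose a neighbour $l$ of $i$. Then
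$$f(y_R)=\sum_{y_i}\psi(y_i)f(y_R,y_C),\qquad\psi(y_i)=\sum_{y_l}x_{il}(y_i,y_l)\,g(y_i,y_l).$$
Here $g$ is $\omega_l(y_l)\pi_{y_l}$ times the sum in (E4) for $B=C\setminus\{i,l\}$. It is determined by $\mathcal F$. By (E4) we may assume $|g|\le g_0$ for a deterministic $g_0\lesssim q^{-1-\gamma(|C|-2)/2}$.

Call a pair *read* if it is sampled at least $\max I_{il}$ times in the first $t$ steps. Split $\psi=\psi'+\psi''$ into its read and unread parts.

Given $\mathcal F$, the run builds $\psi'$ by adding increments $\pm g(y_i,y_l)$ with fresh uniform signs. There are at most $Q$ increments in all, and at most $N$ per coordinate. Lemma 7.3 gives
$$\|\psi'\|_2^2\le g_0^2(2Q+4Na)$$
except with probability $\exp(-a)$. This event does not involve $m$ or $\varphi$, so a union bound over the remaining data suffices.

For $\psi''$, condition on $\mathcal F$ and on the run up to time $t$. This fixes $M_t$, and the unread signs remain independent and uniform. For each $\varphi\in\Phi_{M_t}$, Lemma 7.1 gives
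$$\Big(\sum_{y_i}\psi''(y_i)f(y_R,y_C)\Big)^2\le2aNg_0^2\sum_{y_i}f(y_R,y_C)^2$$
except with probability $2\exp(-a)$. Again no union bound over states is needed.

Apply Cauchy–Schwarz to the $\psi'$ part. Since $g_0^2(Q+Na)\lesssim q^{1-\gamma|C|}$, we obtain (E5).

**Step 3: combining the estimates.** We show by downward induction on $R$ that, for all $y_R$,
$$f(y_R)^2\lesssim q^{|W\setminus R|-\gamma(b-|R|)}\sum_{y_{W\setminus R}}c(y_W)^2.\tag{6.8}$$
If $W\subset R$, this is (E4) with $B=[b]\setminus R$. Otherwise, let $C$ be a component that meets $W\setminus R$. There are three cases.

- *$C$ meets $R$.* Take a shortest path from $R$ to $W\setminus R$, of length $\ell$. Its interior avoids $R\cup W$. Apply (E3) to its first edge and (E2) to each later edge in turn. This adds $\ell$ vertices to $R$, one of them in $W$. The cost is $h(q^{2-\gamma}p^2)^{\ell-1}\lesssim q^{1-\gamma\ell}$.

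- *$C$ misses $R$ and $|C\cap W|\ge2$.* Take a path in $C$, of length $\ell\ge1$, that meets $W$ exactly at its two ends. Apply (E1) to its first edge and (E2) to each later edge. This adds $\ell+1$ vertices, two of them in $W$. The cost is $S_0(q^{2-\gamma}p^2)^{\ell-1}\lesssim q^{2-\gamma(\ell+1)}$.

- *$C$ misses $R$ and $|C\cap W|=1$.* Apply (E5). This adds $|C|$ vertices, one of them in $W$, at cost $q^{1-\gamma|C|}$.

In each case the new labels in $W$ are summed over, and the other new labels are maximized over. The induction hypothesis therefore gives (6.8). Taking $R=\emptyset$ proves (6.7). ∎

### 6.4 Following the sampler

**Lemma 6.5.** Fix $t$, and assign to each state at most two functions $\varphi$ of $K$ with $|\varphi|\le1$. W.o.p., for each $\varphi$ assigned to $M_t$ and every $H''\supset H_t$ with $|H''|\le2h$,
$$\big|\mathbb E_K[\varphi\,(L_{H''}-L_{H_t})]\big|\le q^{-9}.$$

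*Proof.* Write $H=H_t$ and $\chi=\mathbf 1[|K\cap H''|\le J]$. Then
$$L_{H''}-L_H=\chi\,(L^{\partial H''}-L^{\partial H})-(1-\chi)L_H.$$
Apply Lemma 6.4 to the functions $\varphi\chi\mathbf 1[e\subset K]$ and $\varphi(1-\chi)$, over all choices of $H''$ and $e$.

For the first term, add the vertices $v$ of $H''\setminus H$ one at a time. If $H'$ is the current set, add the missing pairs $e=vv'$ in increasing order of $v'$. By (6.1) and (6.2), one such addition contributes
$$Z_e\sum_Pz\;\mathbb E_\pi\big[\varphi\chi\mathbf 1[e\subset K]\,s_J^F\big],$$
where the sum is over frames $(H',P,e)$. By (6.4), $\sum_Pz=O(1)$. Since $\gamma\sqrt{J/2}\ge14$, the contribution is $\lesssim q^{-14}$ in absolute value. There are at most $N^2\le q^4$ additions.

For the second term, use the plain frames $(H,P)$. By (6.4),
$$\mathbb E_\pi[1-\chi]\le(2hp)^{J+1-|P|}.$$
Use Cauchy–Schwarz for $s_0^F=1$ and Lemma 6.4 for the other $s_j^F$. The term is
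$$\lesssim\sum_{\ell=0}^J(h/q)^\ell(2hp)^{(J+1-\ell)/2}\lesssim q^{-\gamma J/2}\le q^{-10}.\qquad∎$$

*Proof of Proposition 6.1.* Define
$$\mu_t(m,K)=\mathbb P_K(M_t=m),\qquad\tilde\mu_t(m,K)=\mathbb E\big[\mathbf 1[M_t=m]\,L_{H_t}(K)\big].$$
We use the norm $\|\mu\|=\mathbb E_K\sum_m|\mu(m,K)|$. Under $\mathbb P_K$ the state is a Markov chain, and its transition kernels do not increase this norm. At time zero, $H_0$ is the focus of the start state and $\mathbb EL_{H_0}(K)=1$. Thus $\tilde\mu_0=\mu_0$.

**Step 1: one transition.** Suppose the state $m$ samples $e=\mathrm{foc}(m)$. For $i\le r$, consider the event that $M_t=m$ and that $e$ has been sampled exactly $i-1$ times. Neither this event nor $H(m,X)$ depends on $X_{e,i}$.

Since $e\in\partial H(m,X)$, the function $L_{H(m,X)}(K)$ depends on $X_{e,i}$ only through the factor $1+\mathbf 1[e\subset K]X_{e,i}$. This factor is exactly the density of the next sample under $\mathbb P_K$. So the kernel sends $\tilde\mu_t$ to
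$$\hat\mu_{t+1}(m',K)=\mathbb E\big[\mathbf 1[M_{t+1}=m']\,L_{H_t}(K)\big],$$
plus the contribution of runs that die at this step. By Lemma 6.2, that contribution has norm at most $q^{4J}\sqrt{\varepsilon_r}$.

**Step 2: updating the heavy set.** Let $\varphi_{m'}(K)$ be the sign of $(\hat\mu_{t+1}-\tilde\mu_{t+1})(m',K)$. Then
$$\|\hat\mu_{t+1}-\tilde\mu_{t+1}\|=\mathbb E\Big[\mathbf 1[\text{alive at }t+1]\ \mathbb E_K\big[\varphi_{M_{t+1}}(L_{H_t}-L_{H_{t+1}})\big]\Big].$$
Compare both terms with $L_{H''}$ for $H''=H_t\cup H_{t+1}$. Apply Lemma 6.5 at time $t+1$. Apply it also at time $t$, assigning to each state the functions of its successors. Lemma 6.2 covers the negligible failure event, so the norm is at most $3q^{-9}$. Summing over at most $q^3$ steps,
$$\|\mu_t-\tilde\mu_t\|\le3q^{-6}+q^{4J+3}\sqrt{\varepsilon_r}.\tag{6.9}$$

**Step 3: averaging over $K$.** Apply Lemma 6.4 with $\varphi=1$ to the plain frames $(H_t,P)$, and write $z_P$ for their masses. W.o.p., for every such $P$,
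$$\big|\mathbb E_K\big[\mathbf 1[K\cap H_t=P]\,L_{H_t}\big]-z_P\big|\lesssim q^{-\gamma}z_P.$$
Here $1-h/q\le z_\emptyset\le1$. By (6.4), the $z_P$ with $P\ne\emptyset$ sum to $O(h/q)$. Those with $P$ meeting $\mathrm{foc}(M_t)\subset H_t$ sum to $O(1/q)$. Thus w.o.p.
$$|\mathbb E_KL_{H_t}-1|\lesssim q^{-\gamma},\qquad\mathbb E_K\big[\mathbf 1[K\cap\mathrm{foc}(M_t)\ne\emptyset]\,L_{H_t}\big]=O(1/q).$$

Multiply by $\mathbf 1[M_t\in\mathcal A]$ and average over $X$, using Lemma 6.2 on the failure event. Since $0\le\mathbb P_0(M_t\in\mathcal A)-\mathbb P(M_t(X)\in\mathcal A)\le\varepsilon_r$, both claims follow from (6.9). ∎

### 6.5 From samplers to planted clique

*Proof of Theorem 1.* By averaging, we may assume that the algorithm is deterministic. Put
$$\gamma=\delta/3,\qquad\kappa=\min(k,\lfloor q^{1-\gamma}\rfloor),\qquad d=q^{2-2\gamma}.$$

**Step 1: building a sampler.** Write $k=k_1+\dots+k_\kappa$ with parts as equal as possible. Regard the elements of $V$ as colours. Colour $qk$ of the $n$ vertices uniformly at random, subject to using each colour of block $i$ exactly $k_i$ times. For every $K$, the vertices whose colours lie in $K$ form a uniformly random $k$-set. We take this set as the planted clique.

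If $\kappa=k$, no colour is used twice. Otherwise $N\ge q^{2-\gamma}/2$. In that case, given the colours of any $O(1)$ vertices, another vertex has any specified colour with probability at most $4/N$.

Independently, *mark* each time step with probability $1/d$, and draw one uniform *coin* per step. Fixing the colouring, marks and coins defines the following sampler. It stores the algorithm's state and a list of *retired* colours. When the algorithm queries $uv$:

1. The focus is the set of colours of $u$ and $v$.
2. If the step is marked, or $u$ and $v$ have the same colour, the step is a *retirement* and the focus is added to the list.
3. If the focus is a pair containing no retired colour, the sampler samples it and gives the result to the algorithm. Otherwise it gives the algorithm this step's coin.

If the list would exceed $q$ colours, the sampler enters an absorbing failure state. In the last layer, the focus is the colour of the output vertex, if there is one. All other foci are empty. A layer has at most $2^S(N+1)^q+1\le\exp(S_0)$ states.

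From now on, probabilities also average over the colouring, marks and coins.

**Step 2: the null run.** Under $\mathbb P_0$, the simulated algorithm performs a null run that is independent of the colouring and the marks, stopped if the sampler fails. Each query is marked with probability $1/d$ and is monochromatic with probability $O(q^{\gamma-2})$. The expected number of retirements is therefore $O(Q/d)=O(q^{1-\gamma})$. By Markov's inequality, the sampler fails with probability $O(q^{-\gamma})$.

Next we bound $\varepsilon_r$. It is zero if $\kappa=k$, so assume $\kappa<k$. Let $G^*$ consist of the queries of the null run whose endpoints occurred in no earlier marked query. This graph is independent of the colouring and contains every query answered by a sample. W.o.p. its maximum degree is at most $d\ln^2q$.

Take $r=2\ell^2$ for a constant $\ell$. The algorithm is read-once, so $r+1$ samples of one pair come from $r+1$ distinct edges of $G^*$. These contain a star or a matching with $\ell$ edges, all with the same pair of colours. Given the degree bound, the expected number of such stars and matchings is at most
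$$2Q\Big(\frac{4d\ln^2q}N\Big)^{\ell-1}+Q\Big(\frac{32Q}{N^2}\Big)^{\ell-1}\lesssim q^{3-\gamma(\ell-1)}.$$
The constant $J$ does not depend on $r$. By Jensen's inequality, we can therefore choose $\ell$ so that the error $\eta$ in Proposition 6.1 has mean at most $2q^{-5}$.

**Step 3: the planted run.** Apply Proposition 6.1(b) at each time to the set of states that perform a retirement, and sum over time. This gives
$$\mathbb P_1(\text{a colour of }K\text{ is retired})\le O(1/q)\cdot O(q^{1-\gamma})+2Qq^{-5}=O(q^{-\gamma}).$$
By Proposition 6.1(a) and Step 2, the sampler fails under $\mathbb P_1$ with probability $\lesssim q^{-\gamma}$.

Until one of these two events occurs, each query inside the clique has two distinct unretired colours of $K$, and so receives $+1$. Every other query receives a fresh uniform sign. Since no entry is queried twice, this is exactly how a planted graph answers. The simulated and true planted runs can thus be coupled to agree except with probability $\lesssim q^{-\gamma}$.

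Finally, apply Proposition 6.1 at time $Q$. Part (a), applied to the accepting states, bounds the advantage. Part (b) bounds the probability that the output vertex lies in the clique. ∎

## 7 Auxiliary Lemmas

The first lemma is Hoeffding's inequality with two standard consequences.

**Lemma 7.1.** Let $\zeta$ be a sum of independent mean-zero variables bounded in absolute value by numbers $c_i$, where $\sum_ic_i^2\le v$. Then
$$\mathbb E\exp(\theta\zeta)\le\exp(\theta^2v/2),\qquad\mathbb P(\zeta^2>2xv)\le2\exp(-x).$$
If $\zeta_1,\dots,\zeta_N$ are independent sums of this kind, then $\mathbb P\big(\sum_i\zeta_i^2>4v(N+x)\big)\le\exp(-x)$.

The last claim follows from $\mathbb E\exp(\zeta^2/4v)\le\sqrt2$, which is obtained by averaging the first bound over a Gaussian $\theta$.

**Lemma 7.2 ([OD14, Theorem 9.23]).** Let $f$ be a polynomial of degree at most $\Delta$ in independent uniform signs. For $x\ge(2\mathrm e)^{\Delta/2}$,
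$$\mathbb P(|f|>x\|f\|_2)\le\exp\Big(-\frac\Delta{2\mathrm e}\,x^{2/\Delta}\Big).$$

The last lemma controls signed degrees when queries are adaptive.

**Lemma 7.3.** A vector $u$ starts at zero. At each of at most $Q$ steps, a coordinate and a number $g\in[-1,1]$ are chosen based on the past, and $\pm g$ is added to that coordinate with a fresh uniform sign. No coordinate is chosen more than $N$ times. Then at the end,
$$\mathbb P(\|u\|_2^2>2Q+4Nx)\le\exp(-x).$$

*Proof.* Let $n_y$ count the steps so far at coordinate $y$, and put $\theta=1/(2(N+n_y+1))$. For a step at $y$,
$$\mathbb E\exp\big(\theta(u_y\pm g)^2\big)\le\exp\big((\theta+2\theta^2)u_y^2+\theta\big).$$
We have $\theta+2\theta^2\le1/(2(N+n_y))$ and $\theta\le1/2N$. Hence
$$\exp\Big(\sum_y\frac{u_y^2}{2(N+n_y)}-\sum_y\frac{n_y}{2N}\Big)$$
is a supermartingale starting at $1$. Its final value is at least $\exp(\|u\|_2^2/4N-Q/2N)$. Apply Markov's inequality. ∎

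## References

[BSSV03] P. Beame, M. Saks, X. Sun, E. Vee. Time-space trade-off lower bounds for randomized computation of decision problems. *J. ACM*, 2003.

[CLTW23] L. Chen, X. Lyu, A. Tal, H. Wu. New PRGs for unbounded-width/adaptive-order read-once branching programs. *ICALP*, 2023.

[EV02] C. Estan, G. Varghese. New directions in traffic measurement and accounting. *SIGCOMM*, 2002.

[FK18] M. A. Forbes, Z. Kelley. Pseudorandom generators for read-once branching programs, in any order. arXiv:1808.06265.

[GHP26] S. Garg, S. He, P. A. Papakonstantinou. Query lower bounds for correlation clustering under memory constraints. arXiv:2605.23104.

[GHPS26] S. Garg, J. Hastings, C. Pabbaraju, V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

[GPW17] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.

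[KK19] M. Kapralov, D. Krachun. An optimal space lower bound for approximating MAX-CUT. *STOC*, 2019.

[MAC20] J. Mardia, H. Asi, K. A. Chandrasekher. Finding planted cliques in sublinear time. arXiv:2004.12002.

[Mar20] J. Mardia. Is the space complexity of planted clique recovery the same as that of detection? arXiv:2008.12825.

[MVW24] J. Mardia, K. A. Verchand, A. S. Wein. Low-degree phase transitions for detecting a planted clique in sublinear time. arXiv:2402.05451.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[RS20] M. Z. Rácz, B. Schiffer. Finding a planted clique by adaptive probing. arXiv:1903.12050.

[RWYZ21] C. Rashtchian, D. P. Woodruff, P. Ye, H. Zhu. Average-case communication complexity of statistical problems. arXiv:2107.01335.

[Unr07] D. Unruh. Random oracles and auxiliary input. *CRYPTO*, 2007.
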